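# Characterizing Homotopy Stability, Nonzero Index, and Persistence in Two-Person Games by Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which predictions in a finite two-person game survive all small uncertainty about utility functions. Consider the finite Bayesian games with private values whose common prior, possibly correlated, puts probability close to one on a single type profile carrying the original utilities. We prove that a closed set of mixed profiles is robust to these games if and only if it satisfies the homotopy form of Mertens' essentiality condition. For generic payoffs on a tree with perfect recall, the robust outcomes are therefore exactly the Mertens-stable ones (with integer coefficients). If bounded interdependent values are allowed, a closed set is robust if and only if it contains a component of nonzero index. Without a common prior, and with many types carrying the original utilities, a product of compact convex sets is robust type by type if and only if it contains a persistent retract. Robustness to mistakes and robustness to independent private values are both strictly weaker than the first condition.

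## 1 Introduction

A cautious player gives some weight to choices that her opponent has no reason to make. She can explain such a choice as a mistake, or as the rational choice of someone with another utility function. Building on Perea and Roy (2017), Liu (2018) showed that permissibility, proper rationalizability, and iterated admissibility can each be derived from either explanation. She concluded that behavior alone does not tell the two apart.

Those results ask whether *some* doubt supports a choice. An analyst who does not know the players' doubts needs a prediction that survives *every* small doubt. We study this second question. Three set-valued concepts turn out to answer it.

*Strategic stability* was introduced by Kohlberg and Mertens (1986) as robustness to all small mistakes. Their stable sets can violate backward induction. Mertens (1989, 1991) repaired this by requiring that the projection from the graph of perturbed equilibria be essential, in homotopy or, more strongly, in cohomology. This requirement is topological and does not mention anything the players might be uncertain about.

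The *index* of a component of Nash equilibria is its fixed point index. A component of nonzero index survives all small changes of payoffs.

*Persistence* is due to Kalai and Samet (1984). It selects minimal products of compact convex sets that contain a best reply to every nearby conjecture.

The following familiar kind of game shows that the two explanations are no longer equivalent when a prediction must survive every doubt.

**Example 1.1 (Mistakes and alternative utilities).** Consider this game.

| $u_1,u_2$ | Left | Right |
|---|---|---|
| Out | 2, 0 | 2, 0 |
| Up | 0, 1 | 1, 0 |
| Down | 1, 0 | 0, 1 |

The prediction $\{(\text{Out},\text{Left}),(\text{Out},\text{Right})\}$ survives all mistakes. Player 2 chooses Left if Up is the likelier mistake, and Right otherwise.

Now suppose that, with small probability, player 1 gets $-1$ from Out. This rare type plays matching pennies with player 2, who must then mix equally. So the prediction fails. The reason is that a rare type reacts to what the opponent does, while a mistake does not.

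In this paper we determine exactly what survives such reactions in finite two-person games. The first row of the table is the benchmark, and the other rows are our results.

| Uncertainty allowed | What is robust |
|---|---|
| Rare types committed to one choice | Sets with the Kohlberg–Mertens property |
| Rare types with private values and a common prior | Homotopy-stable sets (Theorem 4.1) |
| Rare types with bounded interdependent values and a common prior | Sets containing a component of nonzero index (Theorem 4.3) |
| Many types with the original utilities, no common prior | Retracts containing a persistent retract (Theorem 4.4) |

The main result is Theorem 4.1. Replacing mistakes by alternative utility functions in the definition of Kohlberg and Mertens produces the homotopy form of Mertens' reformulation. For generic payoffs on a tree with perfect recall it produces exactly his stable outcomes (Theorem 4.2). This one requirement also reaches both of Liu's refinements of permissibility: every robust set contains an equilibrium in properly rationalizable choices and an equilibrium in iteratively admissible choices (Corollary 4.1).

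The main step is to show that rare types can solve an arbitrary continuous fixed point problem and present its solution to the other types as a tremble. They must do so using only the choices of the given game. Moreover, with a common prior every influence between types runs in both directions, and with private values a type cannot distinguish the opponent's types in her utility function. Lemma 4.2 overcomes these restrictions.

Payoff uncertainty has long been used to test refinements; see Fudenberg et al. (1988). Kajii and Morris (1997) allow many types with the original utilities and chains of contagion among them, and then even a strict equilibrium can fail to be robust. Takahashi (2020) showed by examples that, for set-valued predictions, committed types give a weaker test than arbitrary types. Takahashi and Tercieux (2020) proved that generic trees have robust outcomes under almost common certainty of payoffs, and related this robustness to stability.

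The closest characterizations are those of Govindan and Wilson, which all range over enlargements of the game. They characterized nonzero index by adding redundant strategies and perturbing payoffs (2005). They characterized a strengthened homotopy condition by perturbing the best-reply correspondences of all games in which the given game is embedded (2008); see also Hillas et al. (2001) on best-reply perturbations. They derived stable outcomes of generic trees from backward induction and invariance axioms (2025). We keep the players and choices fixed, perturb only the information, and obtain the ordinary homotopy condition. To our knowledge, Theorem 4.1 is the first exact characterization of that condition by Bayesian games.

Several tools are borrowed. The passage from homotopy to cohomology in generic trees follows Govindan and Wilson (2008), and the use of Hopf's theorem at index zero follows Govindan and Wilson (2005). Computing with best replies is an idea from complexity theory (Daskalakis et al., 2009). Our approximation step is the Stone–Weierstrass argument used for neural networks (Hornik et al., 1989).

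Section 2 defines the concepts with complete information, and Section 3 the models with incomplete information. Section 4 states and proves the characterizations. Section 5 discusses their limits. Section 6 proves the lemmas.

## 2 Stability with Complete Information

Fix a finite game $\Gamma=(C_i,u_i)_{i=1,2}$ with $|C_i|\ge2$, and let $j$ denote the opponent of $i$. Put $\Sigma_i=\Delta(C_i)$, $\Sigma=\Sigma_1\times\Sigma_2$, and $d=|C_1|+|C_2|$. We write $\|\cdot\|$ for the maximum norm.

Throughout, $S$ is a nonempty closed subset of $\Sigma$, and $N$ is a closed semialgebraic neighborhood of $S$ in $\Sigma$. Every neighborhood of $S$ contains such an $N$. We use triangulation, dimension, and Hardt's triviality theorem for semialgebraic sets as in Bochnak et al. (1998).

For $0<\delta<1$, the set of *trembles* is
$$P_\delta=\{\eta\in\mathbb R_+^{C_1}\times\mathbb R_+^{C_2}:|\eta_1|,|\eta_2|\le\delta\},$$
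where $|\eta_i|$ is the sum of the coordinates of $\eta_i$. If $x\in\Sigma$ is intended, player $i$ actually plays
$$\sigma_i(\eta,x)=(1-|\eta_i|)x_i+\eta_i .$$
Let $E(\delta,N)$ be the set of $(\eta,x)\in P_\delta\times N$ such that each $x_i$ is a best reply to $\sigma_j(\eta,x)$. It is compact and semialgebraic. Let $p(\eta,x)=\eta$.

**Definition 2.1 (Essential map).** Let $X$ be a compact metric space and $P$ a convex body in a Euclidean space. A continuous map $p:X\to P$ is *essential* iff for every continuous $f:X\to P$ there is $\xi\in X$ with $f(\xi)=p(\xi)$. Such a $\xi$ is called a *coincidence*.

The next lemma collects standard facts. Cohomology has integer coefficients.

**Lemma 2.1 (Essential maps).** Let $p:X\to P\subset\mathbb R^n$ be as above, with $n\ge3$, and let $A=p^{-1}(\partial P)$.

(a) $p$ is inessential iff $p|_A$ extends to a continuous map $X\to\partial P$.

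(b) If $p$ is essential and $P'\subset P$ is a convex body, then $p^{-1}(P')\to P'$ is essential.

(c) Let $(X,A)$ be semialgebraic. If $p^*:H^n(P,\partial P)\to H^n(X,A)$ is nonzero, then $p$ is essential. The converse holds if $\dim(X\setminus A)\le n$.

**Definition 2.2 (Kohlberg–Mertens property and homotopy stability).** $S$ has the *Kohlberg–Mertens property* iff for every $N$ there is $\delta$ such that $p:E(\delta,N)\to P_\delta$ is onto. It is *homotopy-stable* iff for every $N$ there is $\delta$ such that this map is essential.

We impose neither minimality nor connectedness here, so both properties pass to closed supersets. Taking $f$ constant shows that the second property implies the first.

**Definition 2.3 (Mertens stability).** For a closed semialgebraic $W\subset E(\delta_0,\Sigma)$, let $W_\delta$ and $\partial W_\delta$ be its parts over $P_\delta$ and $\partial P_\delta$. Call $W$ a *stable germ* iff, for all small $\delta>0$,

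(a) $W_\delta\setminus\partial W_\delta$ is connected and dense in $W_\delta$, and

(b) $p^*:H^d(P_\delta,\partial P_\delta)\to H^d(W_\delta,\partial W_\delta)$ is nonzero.

A *Mertens-stable set* is a Hausdorff limit of sets $W_0=\{x:(0,x)\in W\}$ obtained from stable germs.

For $g\in\mathbb R^d$, let $\Gamma\oplus g$ be the game with utilities $u_i(c_i,c_j)+g_i(c_i)$. Let $U(x)=(u_i(c,x_j))_{i,c}$, and let $\pi:\mathbb R^d\to\Sigma$ be the nearest-point projection. The equilibria of $\Gamma\oplus g$ are the solutions of $x=\pi(x+U(x)+g)$ (Gül et al., 1993).

**Definition 2.4 (Index and persistence).** The *index* of a component of Nash equilibria of $\Gamma$ is its fixed point index for $x\mapsto\pi(x+U(x))$.

A *retract* is a product $R_1\times R_2$ of nonempty compact convex sets $R_i\subset\Sigma_i$. It is *absorbing* iff every profile in some neighborhood of it has a best reply in it. It is *persistent* iff it is a minimal absorbing retract.

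Every absorbing retract contains a persistent one (Kalai and Samet, 1984).

## 3 Models with Incomplete Information

### 3.1 One normal type for each player

Let $B=1+\max_{i,c}|u_i(c)|$.

**Definition 3.1 ($\delta$-model).** A *$\delta$-model* consists of

(a) finite type sets $\Theta_i$, each with a distinguished *normal* type $\theta_i^0$, the other types being called *rare*;

(b) a prior $\mu$ on $\Theta_1\times\Theta_2$ that gives every type positive probability and satisfies $\mu(\theta^0)\ge1-\delta$, where $\theta^0=(\theta_1^0,\theta_2^0)$;

(c) for each type profile $\theta$, utility functions $v_i(\theta):C_1\times C_2\to[-B,B]$, with $v_i(\theta^0)=u_i$.

The model has *private values* iff $v_i(\theta)$ depends only on $\theta_i$.

The bound $B$ does not restrict the preferences of rare types, since their utilities can be rescaled. We leave this rescaling implicit.

An *equilibrium* assigns to each type $\theta_i$ a mixed choice $s(\theta_i)$ that maximizes her conditional expected utility. Her *conjecture* is $\sum_{\theta_j}\mu(\theta_j\mid\theta_i)s(\theta_j)$. The *normal play* is $x=(s(\theta_1^0),s(\theta_2^0))$. It determines the ex ante distribution of choices up to $\delta$.

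**Definition 3.2 (Robustness).** $S$ is *robust to private values* iff for every $N$ there is $\delta>0$ such that every private-value $\delta$-model has an equilibrium with normal play in $N$. It is *robust to interdependent values* iff the same holds for all $\delta$-models.

In an equilibrium of a private-value model, every choice is rational for the type who makes it, and each normal type is nearly sure that the opponent has utility $u_j$. These are probabilistic counterparts of Liu's belief in rationality and primary belief in $u$. The beliefs of rare types are not restricted.

### 3.2 Many types with the original utilities

**Definition 3.3 (Type-by-type robustness).** A *subjective $\delta$-model* gives each of finitely many types a utility function $w_i(\theta_i)$ and a belief $\beta_i(\theta_i)\in\Delta(\Theta_j)$. Every type must assign probability at least $1-\delta$ to the *$u_j$-types*, that is, the types with $w_j(\theta_j)=u_j$. Equilibrium is defined as above, using these beliefs.

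A retract $S_1\times S_2$ is *robust type by type* iff, for some $\delta\in(0,1)$, every subjective $\delta$-model has an equilibrium in which all $u_i$-types play in $S_i$, for $i=1,2$.

## 4 Characterizations

### 4.1 With private values: stability

**Theorem 4.1 (Characterization of homotopy stability).** In a finite two-person game, $S$ is robust to private values if and only if it is homotopy-stable.

Now let $\Gamma$ be the normal form of a finite two-person tree with perfect recall, positive chance probabilities, and terminal nodes $T$. Let $\lambda_i(x_i)(t)$ be the probability that $x_i$ gives to the strategies consistent with $t\in T$, and put $\lambda=(\lambda_1,\lambda_2)$. Call $S$ *saturated* iff $S=\lambda^{-1}(\lambda(S))$. For example, the profiles that induce a given outcome, meaning a distribution on $T$, form a saturated set. We call the outcome robust iff this set is robust.

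**Theorem 4.2 (Characterization of Mertens-stable outcomes).** Fix such a tree. For all terminal payoffs outside a semialgebraic set of lower dimension, a saturated $S$ is robust to private values if and only if it contains a Mertens-stable set. In particular, the robust outcomes are exactly the outcomes of Mertens-stable sets.

### 4.2 With wider uncertainty: index and persistence

**Theorem 4.3 (Characterization of nonzero index).** In a finite two-person game, $S$ is robust to interdependent values if and only if it contains a whole component of Nash equilibria with nonzero index.

**Theorem 4.4 (Characterization of persistence).** In a finite two-person game, a retract is robust type by type if and only if it contains a persistent retract.

Theorem 4.4 is the most elementary of the four, and is close in spirit to the tenable blocks of Myerson and Weibull (2015). It shows what happens when, as in Liu's models, there is no common prior and any number of types may have utility $u_i$.

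### 4.3 Proof of Theorem 4.1

Rare types add variables to the fixed point problem. The first lemma says that this does no harm. It fails for general essential maps, and holds here because of a bound on the dimension of the equilibrium graph.

**Lemma 4.1 (Additional variables).** Suppose that $p:E(\delta,N)\to P_\delta$ is essential, and let $Y$ be a polytope. For every continuous $(f,b):E(\delta,N)\times Y\to P_\delta\times Y$ there is $(\eta,x,y)$ with $\eta=f(\eta,x,y)$ and $y=b(\eta,x,y)$.

**Proof of the if part.** Given $N$, choose $\delta$ for which $p$ is essential, and take a private-value $\delta$-model. Let $Y$ be the set of mixed choice profiles of the rare types. Define
$$f_i(y)=\sum_{\theta_i\ne\theta_i^0}\mu(\theta_i\mid\theta_j^0)\,y(\theta_i).$$
Since $\mu(\theta_i^0\mid\theta_j^0)\ge1-\delta$, we have $f(y)\in P_\delta$.

For a rare type $\theta_i$, add her vector of expected utilities against $(x,y)$ to $y(\theta_i)$, and let $b(x,y)(\theta_i)$ be the point of $\Sigma_i$ nearest to the sum. Then $y=b(x,y)$ iff all rare types play best replies.

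Take $(\eta,x,y)$ from Lemma 4.1. The conjecture of $\theta_j^0$ is exactly $\sigma_i(\eta,x)$, so the normal types also play best replies. Hence $(x,y)$ is an equilibrium with $x\in N$. $\square$

The converse rests on the following lemma.

**Lemma 4.2 (Simulation with private values).** Suppose that some player has at least three choices. There is a constant $\Lambda$, depending only on $|C_1|$ and $|C_2|$, with the following property. For every $\delta\le1/2$, continuous $f:P_\delta\times\Sigma\to P_\delta$, and $\gamma>0$, there is a private-value $\Lambda\delta$-model such that, in each of its equilibria, some $\eta\in P_\delta$ satisfies
$$\|\eta-f(\eta,x)\|\le\gamma,\qquad\|\hat\sigma-\sigma(\eta,x)\|\le\gamma. \tag{1}$$
Here $x$ is the normal play and $\hat\sigma_i$ is the conjecture of $\theta_j^0$.

**Proof of the only-if part.** First suppose that some player has at least three choices and that $S$ is not homotopy-stable. Fix $N$ such that $p$ is inessential for every $\delta$.

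Given $\delta\le1/2$, take $f:E(\delta,N)\to P_\delta$ with no coincidence, and extend it to $P_\delta\times\Sigma$ by Tietze's theorem. For some $\gamma>0$, no triple $(\eta,x,\hat\sigma)\in P_\delta\times N\times\Sigma$ in which $x$ is a best reply to $\hat\sigma$ satisfies (1). Otherwise a limit of such triples as $\gamma\to0$ would give a coincidence in $E(\delta,N)$.

Lemma 4.2 now gives a $\Lambda\delta$-model with no equilibrium whose normal play is in $N$. Since $\delta$ is arbitrary, $S$ is not robust.

It remains to treat $2\times2$ games. Let $S$ be robust. Every tremble is produced by independent rare types with strictly dominant choices. Applying robustness to strictly positive trembles that tend to zero shows that $S$ contains a perfect equilibrium $x^*$. For small $\eta$, define
$$x_j(\eta)=\begin{cases}x_j^*&\text{if }x_j^*\text{ is pure},\\ (x_j^*-\eta_j)/(1-|\eta_j|)&\text{otherwise.}\end{cases}$$
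Then $x(\eta)$ has the same support as $x^*$.

If $x_j^*$ is not pure, then $\sigma_j(\eta,x(\eta))=x_j^*$. If it is pure, the set of $i$'s best replies is constant on a punctured neighborhood of $x_j^*$ in the interval $\Sigma_j$, and it contains the support of $x_i^*$ by perfection. That support is also optimal against $x_j^*$ itself.

So for every $N$ and small $\delta$, the map $\eta\mapsto(\eta,x(\eta))$ is a continuous section of $p:E(\delta,N)\to P_\delta$. By Brouwer's theorem, a map with a section is essential. $\square$

We can now return to the concepts in Liu (2018), using arguments of Kohlberg and Mertens (1986) and Mertens (1989).

**Corollary 4.1.** A set that is robust to private values contains a proper equilibrium, whose choices are properly rationalizable. It also contains a Nash equilibrium that uses only iteratively admissible choices.

**Proof.** Fix $N$, a small $\delta$ for which $p$ is essential, and $t\in(0,1)$. Let $Y_i$ be the convex hull of the permutations of the probability vector proportional to $(1,t,\dots,t^{|C_i|-1})$. Apply Lemma 4.1 with $f=\delta y$ and with $b$ defined by projection onto $Y_1\times Y_2$ as above. We obtain a point where $\eta=\delta y$ and each $y_i$ is optimal in $Y_i$ against $\sigma_j=\sigma_j(\eta,x)$.

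If $c$ is worse than $c'$ against $\sigma_j$, then $x_i(c)=0$ and $y_i(c)\le t\,y_i(c')$. Hence $\sigma_i(c)\le t\,\sigma_i(c')$. Letting $t,\delta\to0$ and shrinking $N$ gives a proper equilibrium in $S$. Its choices are properly rationalizable by Asheim (2001).

Let $C^k$ be the choices left after $k$ rounds of deleting all weakly dominated choices. We claim that for every $\eta\in P_\delta$ supported in $C^k$ there is $x$ supported in $C^k$ with $(\eta,x)\in E(\delta,N)$. For $k=0$ this holds because $p$ is onto.

Given $\eta$ supported in $C^{k+1}$, approximate it by trembles with support exactly $C^k$. The corresponding profiles are best replies to conjectures with support exactly $C^k$, so they are supported in $C^{k+1}$. A limit point proves the claim. Finally, take $\eta=0$ and $k$ large, and shrink $N$. $\square$

### 4.4 Proof of Theorem 4.2

**Lemma 4.3 (Homotopy $\to$ cohomology).** For terminal payoffs outside a semialgebraic set of lower dimension, the following holds for every saturated $N$ and every $\delta$. If $p:E(\delta,N)\to P_\delta$ is essential, then $p^*\ne0$.

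**Lemma 4.4 (Cohomology $\to$ stable germ).** If $p^*\neq0$ on $E(\delta,N)$ for all small $\delta$, then there is a stable germ $W$ with $\emptyset\ne W_0\subset N$.

**Proof of Theorem 4.2. (If)** Suppose that $S$ contains a Mertens-stable set. Then the interior of any $N$ contains $W_0$ for some stable germ $W$. By compactness, $W_\delta\subset E(\delta,N)$ for small $\delta$. By Lemma 2.1(c), $p$ is essential on $W_\delta$, and hence on $E(\delta,N)$. Theorem 4.1 gives robustness. This direction holds in every game.

**(Only-if)** Choose saturated neighborhoods $N$ shrinking to $S$, as inverse images of neighborhoods of $\lambda(S)$. By Theorem 4.1 and Lemmas 2.1(b), 4.3, and 4.4, each contains $W_0$ for a stable germ $W$. A Hausdorff limit point of these sets is a Mertens-stable subset of $S$. $\square$

### 4.5 Proof of Theorem 4.3

Let $D_\delta=[-\delta,\delta]^d$. Let $E'(\delta,N)$ be the set of $(g,x)\in D_\delta\times N$ such that $x$ is an equilibrium of $\Gamma\oplus g$.

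**Lemma 4.5 (No component of nonzero index).** If $N$ contains no whole component of nonzero index, then the projection $E'(\delta,N)\to D_\delta$ is inessential for all small $\delta$.

**Lemma 4.6 (Simulation with interdependent values).** For every continuous $f:D_\delta\times\Sigma\to D_\delta$ and $\gamma>0$, there is a $2d\delta$-model with the following property. In each of its equilibria, the normal play $x$ is an equilibrium of $\Gamma\oplus g$ for some $g\in D_\delta$ with $\|g-f(g,x)\|\le\gamma$.

**Proof of Theorem 4.3. (If)** Let $K\subset S$ be a component of nonzero index. Given $N$, choose a relatively open $V$ with $K\subset V\subset N$ whose closure contains no other equilibrium. For $\|g\|$ small, $\Gamma\oplus g$ has no equilibrium on the relative boundary $\partial V$.

In a $\delta$-model, the expected utility of $\theta_i^0$ from $c$ is a positive multiple of $u_i(c,x_j)+g_i(y)(c)$. Here $y$ is the play of the rare types, $g$ is continuous, and $\|g(y)\|\le B\delta/(1-\delta)$. Take $Y$ and $b$ as in the if part of Theorem 4.1, and fix $y^0\in Y$. For small $\delta$, the homotopy
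$$(x,y)\mapsto\big(\pi(x+U(x)+t\,g(y)),\ t\,b(x,y)+(1-t)y^0\big),\qquad t\in[0,1],$$
has no fixed point on $\partial V\times Y$. At $t=0$, its index on $V\times Y$ is that of $K$. So it has a fixed point there at $t=1$, and this is the required equilibrium.

**(Only-if)** Suppose that $S$ contains no whole component of nonzero index. There are finitely many components, so some $N$ has the same property. For small $\delta$, Lemma 4.5 gives a map $f$ without coincidence, which we extend to $D_\delta\times\Sigma$. By compactness, there is $\gamma>0$ with $\|g-f(g,x)\|>\gamma$ on $E'(\delta,N)$. The model of Lemma 4.6 then has no equilibrium with normal play in $N$. $\square$

### 4.6 Proof of Theorem 4.4

**(If)** Let $R\subset S_1\times S_2$ be absorbing. Choose $\delta$ so that every profile in $(1-\delta)R+\delta\Sigma$ has a best reply in $R$. In a subjective $\delta$-model, restrict the $u_i$-types to $R_i$, and take an equilibrium of the restricted model by Kakutani's theorem. Every conjecture lies in $(1-\delta)R_j+\delta\Sigma_j$, so the restrictions do not bind.

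**(Only-if)** Take $\delta$ from Definition 3.3. For each player, start with one $u_i$-type and, for each choice, a committed type whose utility differs from $u_i$ and makes that choice strictly dominant. All these types are certain of the opponent's initial $u_j$-type.

At each of countably many stages, add a $u_i$-type for every belief $(1-\delta)\alpha+\delta\tau$. Here $\alpha$ is a finitely supported rational distribution on the $u_j$-types of earlier stages, and $\tau$ is a rational distribution on the committed types of $j$.

Every finite set of types lies in a finite subjective $\delta$-model. By compactness of the product of simplices, the whole countable model has an equilibrium in which all $u_i$-types play in $S_i$. Let $R_i\subset S_i$ be the closed convex hull of their mixed choices.

The conjectures of the $u_i$-types are dense in $(1-\delta)R_j+\delta\Sigma_j$. So every point of this set has a best reply in $R_i$. The set is a neighborhood of $R_j$ in $\Sigma_j$, because it contains $\{\sigma_j:\sigma_j\ge(1-\delta)x_j\}$ for each $x_j\in R_j$. Hence $R$ is absorbing and contains a persistent retract. $\square$

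## 5 Concluding Remarks

### 5.1 The role of correlation

Example 1.1 shows that independent private values already give a stricter test than mistakes. They do not give the full test of Theorem 4.1.

**Example 5.1 (Independent private values are not enough).** Add a duplicate Out$'$ of Out to Example 1.1. Let
$$S=\{(\text{Out},x_2):x_2(\text{Right})\le\tfrac23\}\ \cup\ \{(\text{Out}',x_2):x_2(\text{Right})\ge\tfrac13\}.$$

A small $N$ splits into two disjoint closed pieces. Let $f$ put weight $\delta$ on Down over the first piece, weight $\delta$ on Up over the second, and no other weight. A coincidence would require pure Right in the first piece or pure Left in the second. So $S$ is not homotopy-stable, and hence not robust to private values.

Now take a private-value $\delta$-model with an independent prior and $\delta\le1/4$. All types of player 1 assign the same probability $q$ to Right. Consider the convex set of best-reply profiles of her rare types at $q=1/2$.

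Suppose that one such profile gives Up and Down equal total probability. Use it, let $\theta_1^0$ play Out, and let player 2's rare types play best replies. Type $\theta_2^0$ is indifferent and can mix so that $q=1/2$. This is an equilibrium with normal play in $S$.

Otherwise, by convexity, all these profiles make the same choice strictly better for $\theta_2^0$. Suppose it is Left. Fix Out for $\theta_1^0$, and constrain $\theta_2^0$ to keep $q\le1/2$. The constraint is continuous with nonempty convex values, so Kakutani's theorem gives a constrained equilibrium. If $q=1/2$ there, then $\theta_2^0$ plays Left and $q\le\delta$, a contradiction. So the constraint is slack and we have an equilibrium. Since $(1-\delta)x_2(\text{Right})\le1/2$, its normal play is in $S$. The case of Right is symmetric, using Out$'$.

We do not have a characterization of robustness to independent private values.

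### 5.2 Caution

Theorem 4.1 is unchanged if we use only models with a full-support prior in which every equilibrium conjecture is completely mixed. The latter is the probabilistic counterpart of Liu's weak caution. In the proof of Lemma 4.2, add a committed type for each choice, and add weight $M^{-3}$ between every two groups of different players. All readings then change by $o(1)$, as do the conjectures of the normal types.

### 5.3 Nongeneric games and more players

A set containing a Mertens-stable set is always robust to private values. We prove the converse only under the assumptions of Theorem 4.2. In nongeneric games, the homotopy and cohomology conditions can differ (Govindan and Wilson, 2025, Section 2).

With three or more players, a correlated prior makes the opponents' trembles correlated. These trembles lie outside $P_\delta$, so our proof of sufficiency does not apply. We leave this case open.

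## 6 Proofs

**Proof of Lemma 2.1.** (a) Identify $P$ with the unit ball by a homeomorphism. If $f$ has no coincidence, let $F(\xi)$ be the point where the ray from $f(\xi)$ through $p(\xi)$ leaves the ball. This is a continuous extension of $p|_A$. Conversely, if $F:X\to\partial P$ extends $p|_A$, then $-F$ has no coincidence with $p$.

(b) Extend a given map $p^{-1}(P')\to P'$ to a map $X\to P'$. Any coincidence of the extension lies in $p^{-1}(P')$.

(c) An extension as in (a) is homotopic to $p$ relative to $A$ along straight lines, which forces $p^*=0$. For the converse we use Hopf's extension theorem (Spanier, 1966, Section 8.1). If $\dim(X\setminus A)\le n$, a map $A\to S^{n-1}$ extends over $X$ iff the pullback of the fundamental class has zero coboundary in $H^n(X,A)$. For $p|_A$, this coboundary is the image under $p^*$ of a generator. $\square$

**Proof of Lemma 4.1.** Write $X=E(\delta,N)$, $P=P_\delta$, and $A=p^{-1}(\partial P)$. The case where $Y$ is a point is trivial, so identify $Y$ with $I^k=[0,1]^k$, $k\geq1$. We must show that $p\times\mathrm{id}$ is essential.

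If both players are always indifferent among all their choices, then $X=P\times N$. In that case $p\times\mathrm{id}$ has a section and is essential. Otherwise there are $i,c,c'$ with $u_i(c,\cdot)\ne u_i(c',\cdot)$. The polynomial
$$x_i(c)\,x_i(c')\,\big(u_i(c,\sigma_j(\eta,x))-u_i(c',\sigma_j(\eta,x))\big)$$
vanishes on $X$ but not on all of $P\times\Sigma$. The latter set is convex and has dimension $2d-2$. Hence
$$\dim X\le2d-3. \tag{2}$$

Suppose that $p\times\mathrm{id}$ is inessential. By Lemma 2.1(a), there is $F:X\times I^k\to\partial(P\times I^k)$ that equals $p\times\mathrm{id}$ on $(A\times I^k)\cup(X\times\partial I^k)$. Choose a base point in $\partial P\cong S^{d-1}$. Define
$$\kappa:\partial(P\times I^k)\to\partial P\wedge(I^k/\partial I^k)\cong S^{d-1+k}$$
to be the quotient map on $\partial P\times I^k$ and the base point on $P\times\partial I^k$.

Then $\xi\mapsto\kappa F(\xi,\cdot)$ is a map $G$ from $X$ to the $k$-fold loop space $\Omega^kS^{d-1+k}$. On $A$, it equals $p$ followed by the canonical inclusion $S^{d-1}\subset\Omega^kS^{d-1+k}$.

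By Freudenthal's theorem, this inclusion induces an isomorphism on homotopy groups in degrees below $2d-3$ and a surjection in degree $2d-3$ (Hatcher, 2002, Corollary 4.24). So the relative homotopy groups vanish in degrees up to $2d-3$. Triangulate $(X,A)$. By (2) and the compression lemma (Hatcher, 2002, Lemma 4.6), $G$ is homotopic relative to $A$ to a map into $\partial P$. That map extends $p|_A$, contradicting the essentiality of $p$. $\square$

**Proof of Lemma 4.2.** Write $C_i=\{0,\dots,K_i\}$, and assume without loss of generality that $K_2\ge2$. Put $K=\max_iK_i$, $L=12K$, and $[t]=\min\{1,\max\{0,t\}\}$. We will obtain $\Lambda=4L^3$.

Fix a homeomorphism $e:[0,1]^d\to P_\delta$. We describe $(y,x)\in[0,1]^d\times\Sigma$ by the vector $z$ consisting of $y$ and the numbers $x_i(c)$ with $c\ne0$.

**Step 1 (The functions to be computed).** With $\eta=e(y)$, let
$$\rho_i(z)=\frac{\eta_i+(\delta-|\eta_i|)x_i}{\delta}\in\Sigma_i,\qquad\text{so that}\qquad\sigma_i(\eta,x)=(1-\delta)x_i+\delta\rho_i(z).$$
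Fix an integer $Q>2K/\gamma$. Put $H_{ic}(z)=\sum_{c'<c}\rho_i(z)(c')$ for $c=0,\dots,K_i+1$, and
$$q_{im}(z)=\frac1{K_i}\sum_{c=1}^{K_i}\big[m-QH_{ic}(z)\big],\qquad m=1,\dots,Q.$$

Call $m$ *regular* for $i$ at $z$ iff no $QH_{ic}(z)$ lies in $(m-1,m)$. At most $K_i$ indices are not regular. For regular $m$, the number $K_iq_{im}(z)$ is the unique choice $c$ with $(m-1,m)\subset[QH_{ic}(z),QH_{i,c+1}(z)]$. The latter interval has length $Q\rho_i(z)(c)$. We conclude:

$(*)$ If the $m$th of $Q$ types plays $K_iq_{im}(z)$ whenever $m$ is regular, then their average play is within $K/Q<\gamma/2$ of $\rho_i(z)$.

Let $F_1,\dots,F_{d+2Q}$ be the $d$ coordinates of $e^{-1}(f(e(y),x))$, followed by the functions $q_{im}$. They are continuous and take values in $[0,1]$. Choose $0<\gamma'<1/(4K)$ such that $\|y-y'\|\le2\gamma'$ implies $\|e(y)-e(y')\|\le\gamma$.

**Step 2 (Approximation by monotone functions).** The functions $\exp(a\cdot z)$, with $a$ a vector of nonnegative integers, span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, each $F_l$ is uniformly within $\gamma'$ of a function
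$$b_0+\sum_{h=1}^{n}b_h\exp(a_h\cdot z),$$
where $n\ge1$ and $a_h,b_h\ne0$ for $h\ge1$. These data depend on $l$.

Let $\alpha_{lh}=a_h/|a_h|$, which is a probability vector. For a large constant $J$, put
$$\varphi_{lh}(t)=\tfrac12+b_h\exp(|a_h|t)/J,\qquad\psi_l(t)=b_0+nJ(t-\tfrac12).$$
Each $\varphi_{lh}$ maps $[0,1]$ into $[0,1]$. Extend its restriction to $[0,1]$ to a monotone homeomorphism of $\mathbb R$. Then
$$\Big|\Big[\psi_l\Big(\frac1n\sum_h\varphi_{lh}(\alpha_{lh}\cdot z)\Big)\Big]-F_l(z)\Big|\le\gamma'. \tag{3}$$

**Step 3 (Groups and links).** The types of each player will be partitioned into *groups*. Each normal type is a group by itself. Write $s_A$ for the average mixed choice of group $A$.

A *link* of weight $w$ from a group $A$ to a group $A'$ of the other player gives weight $w/(|A||A'|)$ to each pair of their types. The prior is proportional to these weights. The direction of a link is only bookkeeping and has no effect on the prior. All types in a group have the same belief.

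Each rare group $A$ *watches* one choice $c_A$ of the opponent. Let $w_A>0$ be the total weight of its incoming links, and $\bar w_A$ the total weight of all its links. Define
$$\chi_A(c_j)=(\bar w_A/w_A)\,\mathbf 1\{c_j=c_A\}.$$
The expectation of $\chi_A$ under the group's conjecture is its *reading*
$$r_A=\frac1{w_A}\sum_{A'\to A}w(A',A)\,s_{A'}(c_A)+\frac1{w_A}\sum_{A\to A'}w(A,A')\,s_{A'}(c_A).$$

The first term is a weighted average over the incoming links. We call the second term the *echo*. It is at most the ratio of outgoing to incoming weight. It is zero if no group at the end of an outgoing link plays $c_A$.

We use two kinds of rare groups. Their utilities are fixed after all links have been placed, and they depend only on the choices and the player's own type.

*A threshold group* has $M$ types, an *active choice* $k\ne0$, and a monotone homeomorphism $\varphi$ of $\mathbb R$. Its $m$th type gets $0$ from choice $0$ and $-1$ from choices outside $\{0,k\}$. From $k$ she gets
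$$\pm\Big(\chi_A(c_j)-\varphi^{-1}\big((m-\tfrac12)/M\big)\Big),$$
with the plus sign iff $\varphi$ is increasing. She plays only $0$ or $k$. She plays $k$ if $\varphi(r_A)>(m-\frac12)/M$, and $0$ if the reverse strict inequality holds. So in every equilibrium, however ties are broken, the group's *value* $s_A(k)$ satisfies
$$|s_A(k)-[\varphi(r_A)]|\le1/M. \tag{4}$$
If $\varphi$ is the identity, we speak of a *copying group*. All threshold groups of player 1 have active choice $1$.

*A rounding group* is a single type of player $i$ with utility $-(c_i-K_i\chi_A(c_j))^2$. Her expected utility is $-(c_i-K_ir_A)^2$ plus a term independent of $c_i$. So she plays a choice nearest to $K_ir_A$.

The number of groups will not depend on $M$. Below, $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly over all equilibria.

**Step 4 (The network).** A *unit* with color $k\in\{1,2\}$ and function $\varphi$ consists of two groups.

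- The first is a threshold group of player 2 with function $\varphi$ and active choice $k$. Its incoming links have total weight $M^{-1}$. It watches choice $1$ unless we say otherwise.
- The second is a copying group of player 1 that watches $k$. Its only incoming link comes from the first group and has weight $M^{-2}$.

All links leaving a unit start at its second group, and that group's value is the value of the unit. The echo at the first group is at most $1/M$.

Each coordinate of $z$ gets a *carrier*, which is a group of player 1.

- For $x_1(c)$, use a unit of color 1 with the identity function. Its incoming link comes from $\theta_1^0$, and its first group watches $c$. The second group is the carrier.
- For $x_2(c)$, use a copying group of player 1 that watches $c$ and has an incoming link of weight $M^{-1}$ from $\theta_2^0$. If $c\ne2$, this group is the carrier. If $c=2$, link it to a unit of color 1 with the identity function, whose second group is the carrier.
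- For $y_l$, $l\le d$, the carrier is the second group of the $l$th top unit, defined next.

For each $(l,h)$, add a *hidden unit* of color 2 with function $\varphi_{lh}$. Its incoming links come from the carriers, with weights proportional to $\alpha_{lh}$. For each $l\le d+2Q$, add a *top unit* of color 1 with function $\psi_l$. Its incoming links come from the hidden units $(l,h)$, with equal weights.

Every rare group of player 1 constructed so far has zero echo. Indeed, carriers watch a choice outside $\{0,2\}$ and send links only to groups that play in $\{0,2\}$. The other groups of player 1 with outgoing links watch $2$ and send links only to groups that play in $\{0,1\}$. This is where the third choice is needed.

Take any equilibrium. Let $x$ be its normal play, $y$ the vector of values of the first $d$ top units, and $z$ the corresponding vector. By (4), the carriers have values $z+o(1)$, and the hidden unit $(l,h)$ has value $\varphi_{lh}(\alpha_{lh}\cdot z)+o(1)$. By (3) and (4),
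$$\big|\text{value of top unit }l-F_l(z)\big|\le\gamma'+o(1). \tag{5}$$

**Step 5 (From the network to the normal types).** For each $(i,m)$, attach the following chain to the top unit for $q_{im}$:

1. a copying group of player 2 with active choice $2$;
2. if $i=2$, a copying group of player 1;
3. a rounding group $O_{im}$ of player $i$;
4. the normal type $\theta_j^0$.

Each new group watches the active choice of its predecessor. The last link has weight $\delta/Q$, and each earlier link has $L$ times the weight of the next. Finally, link the two normal types with weight $1-\delta$.

The second group of a top unit watches $1$, and the first group of its chain plays in $\{0,2\}$. So its echo is still zero, however heavy the new link is, and (5) remains valid.

Each of the at most three new groups in a chain has echo at most $1/L$. By (4) and (5), the reading of $O_{im}$ differs from $q_{im}(z)$ by at most $3/L+\gamma'+o(1)$. For large $M$ this is less than $1/(2K)$. So $O_{im}$ plays $K_iq_{im}(z)$ whenever $m$ is regular.

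**Step 6 (Conclusion).** Put $\eta=e(y)$. For large $M$, the first inequality in (1) follows from (5) with $l\le d$ and the choice of $\gamma'$.

Type $\theta_j^0$ is linked to $\theta_i^0$ with weight $1-\delta$, to each $O_{im}$ with weight $\delta/Q$, and to other groups with total weight $o(1)$. Hence
$$\hat\sigma_i=(1-\delta)x_i+\frac\delta Q\sum_m s_{O_{im}}+o(1).$$
By $(*)$, the second inequality in (1) holds for large $M$.

The total weight outside $\theta^0$ is $\delta\big(2(1+L+L^2)+L^3\big)+o(1)$, which is at most $2L^3\delta$ for large $M$. The weight of $\theta^0$ is $1-\delta\ge1/2$. Thus $\mu(\theta^0)\ge1-4L^3\delta$. $\square$

**Proof of Lemma 4.3.** Let $a_i\in\mathbb R^T$ be the terminal payoffs, and let $\nu(t)>0$ be the product of the chance probabilities on the path to $t$. Extend $\lambda_i$ linearly to $\mathbb R^{C_i}$. Then
$$u_i(x_i,\sigma_j)=\sum_{t}\nu(t)\,a_i(t)\,\lambda_j(\sigma_j)(t)\,\lambda_i(x_i)(t).$$
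So for saturated $N$, membership in $X=E(\delta,N)$ depends only on $q(\eta,x)=(\eta,\lambda(x))$. Let $X'=q(X)$, and let $A$ and $A'$ be the parts of $X$ and $X'$ over $\partial P_\delta$.

We first bound the dimension of $X'\setminus A'$. Fix faces $F_i$ of the polytopes $\lambda_i(\Sigma_i)$. Consider the triples $(a,\eta,r)$ in which $\eta$ is strictly positive, $|\eta_i|<1$, each $r_i$ lies in the relative interior of $F_i$, and $(\eta,r)$ comes from a perturbed equilibrium for payoffs $a$.

For such a triple, $i$'s payoff must be constant on $F_i$. Given $(\eta,r)$, all the numbers $\nu(t)\lambda_j(\sigma_j)(t)$ are determined and positive. So constancy imposes $\dim F_i$ independent linear conditions on $a_i$. The set of triples therefore has dimension at most
$$d+\sum_i\dim F_i+\sum_i(|T|-\dim F_i)=d+2|T|.$$
There are finitely many pairs of faces. By Hardt's theorem, for $a$ outside a semialgebraic set of lower dimension, all the fibers over $a$ have dimension at most $d$. For these $a$ we have $\dim(X'\setminus A')\le d$, whatever $N$ and $\delta$ are.

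Write $p=p'\circ q$. If $p$ is essential, then so is $p'$, and Lemma 2.1(c) gives $p'^*\ne0$. The fibers of $q:X\to X'$ are compact and convex, and $A=q^{-1}(A')$. By the Vietoris–Begle theorem (Spanier, 1966, Section 6.9), $q^*:H^d(X',A')\to H^d(X,A)$ is an isomorphism. Hence $p^*\ne0$. $\square$

**Proof of Lemma 4.4.** Let $X=E(\delta_0,N)$ for a small $\delta_0$. Let $X^+$ be its part where $\eta$ is strictly positive, and put $\ell(\eta,x)=\max_i|\eta_i|$. By Hardt's theorem, $\ell$ is a trivial fibration of the pair $(X,X^+)$ over some interval $(0,\delta_1)$.

Let $V^1,\dots,V^n$ be the components of $X^+\cap\{\ell<\delta_1\}$, and let $W^h$ be the closure of $V^h$. For $\delta<\delta_1$ we have $W^h_\delta\setminus\partial W^h_\delta=V^h\cap\{\ell<\delta\}$. By triviality, this set is connected and dense in $W^h_\delta$. Also $\emptyset\ne W_0^h\subset N$.

The cohomology of a compact polyhedral pair is the compactly supported cohomology of the difference. Hence
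$$H^d(X_\delta,\partial X_\delta)=\bigoplus_hH^d_c(V^h\cap\{\ell<\delta\})=\bigoplus_hH^d(W^h_\delta,\partial W^h_\delta).$$
Fix a small $\delta$, and choose $h$ such that the image of a generator under $p^*$ has nonzero $h$th coordinate. For every $\delta'<\delta$, this coordinate is the image of the corresponding class at $\delta'$ under extension by zero. So that class is nonzero too, and $W^h$ is a stable germ. $\square$

**Proof of Lemma 4.5.** Put $\Phi(z)=z-\pi(z)-U(\pi(z))$ for $z\in\mathbb R^d$. The map $z\mapsto(\Phi(z),\pi(z))$ is a semialgebraic homeomorphism onto the graph of equilibria of the games $\Gamma\oplus g$. Its inverse is $(g,x)\mapsto x+U(x)+g$. This is the parametrization of Kohlberg and Mertens (1986), and under it the projection becomes the proper map $\Phi$.

The components of $\Phi^{-1}(0)$ correspond to the components of Nash equilibria. By the commutativity property of the fixed point index, the local degree of $\Phi$ at such a component equals its index.

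For small $\delta$, each component $O$ of the open set $\Phi^{-1}(\operatorname{int}D_\delta)$ contains at most one component of $\Phi^{-1}(0)$. The degree of the proper map $O\to\operatorname{int}D_\delta$ is the index of that component, or zero if there is none.

Regard $X=E'(\delta,N)$ as a subset of $\mathbb R^d$, and let $A$ be its part over $\partial D_\delta$. Then
$$H^d(X,A)=\bigoplus_OH_c^d(O\cap X).$$
If $O\subset X$, any Nash component in $O$ lies in $N$, so the degree on $O$ is zero. If $O\not\subset X$, then $H^d_c(O\setminus X)\to H^d_c(O)$ is onto, because $O$ is connected and $O\setminus X$ is nonempty and open. The exact sequence of the pair then gives $H^d_c(O\cap X)=0$.

So the projection induces zero in cohomology. Since $\dim X\le d$, it is inessential by Lemma 2.1(c). $\square$

**Proof of Lemma 4.6.** Put $e(y)=\delta(2y-\mathbf 1)$. Apply Steps 2–4 of the proof of Lemma 4.2 to the $d$ coordinates of $e^{-1}(f(e(y),x))$, with a small $\gamma'$ and with one change. Since utilities may now depend on the opponent's type, set $\chi_A=0$ unless that type belongs to a group sending a link to $A$. Then every echo vanishes. All units can therefore have color 1, no third choice is needed, and (5) holds.

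Link the normal types with weight $1$. The top units are indexed by pairs $(i,c)$ with $c\in C_i$. Let $A_{ic}$ be the group of player $j$ in the top unit $(i,c)$, and add a link of weight $\delta$ from $A_{ic}$ to $\theta_i^0$. Against the types in $A_{ic}$, give $\theta_i^0$ the utility
$$\mathbf 1\{c_i=c\}\,\big(2\cdot\mathbf 1\{c_j=1\}-1\big).$$
Against all other rare types, give her utility zero.

In any equilibrium, her expected utility from $c$ is a positive multiple of $u_i(c,x_j)+g_i(c)$, where $g_i(c)=\delta(2s_{A_{ic}}(1)-1)$. So $x$ is an equilibrium of $\Gamma\oplus g$, with $g\in D_\delta$ and $g=e(y)+o(1)$. By (5) and the uniform continuity of $f$, we get $\|g-f(g,x)\|\le\gamma$ for small $\gamma'$ and large $M$. The weight outside $\theta^0$ is $d\delta+o(1)$, so for large $M$ this is a $2d\delta$-model. $\square$
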